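# Exact Rank Inflation of Sparse Core Tensor Regularization with Orthogonal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\ell_1$ penalty on the core of an orthogonal Tucker decomposition is used in hyperspectral imaging to encourage low rank. For matrices it yields singular value thresholding, which never raises the rank. We show that for third order tensors it can multiply the rank, and we determine the worst-case factor exactly. Suppose the spectral norm of the input is at most $\kappa>1$ times the penalty parameter. The factor is $\kappa^2$ for first-order stationary points and $\kappa^{2/3}$ for local minimizers. For global minimizers it is the root $\rho>1$ of $\sqrt\rho\,(\sqrt\rho+\sqrt{\rho-1})^2=\kappa$, and it can be approached in all three modes at once. When $\kappa$ is unrestricted, the largest output rank of a local minimizer on an input of rank $r$ is exactly $r(r+1)/2$, and some inputs force every global minimizer to have rank of order at least $r^{4/3}/(\log r)^{1/3}$. The upper bounds come from a plane rotation. The lower bounds for global minimizers come from a sharp nuclear norm inequality for random tight frames.

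## 1. Introduction

Clean hyperspectral images (HSIs) are close to tensors of small multilinear rank. Many restoration methods therefore add a rank-reducing penalty to a least squares term. A basic test of such a penalty is whether the rank of the output can exceed the rank of the input.

Nuclear norm penalties pass this test. Cai, Candès and Shen [1] showed that the proximal map of the matrix nuclear norm shrinks the singular values. The tensor nuclear norm [5] is unchanged by orthonormal Tucker compression, as shown by Jiang, Yang and Zhang [6]. Its proximal map cannot raise any mode rank, because projecting onto the mode subspaces of the input increases neither the residual nor the penalty.

Sparse core methods act on the core of a Tucker decomposition instead. Rajwade et al. [13] thresholded the core of the higher-order singular value decomposition; Xie et al. [15] combined core sparsity with the ranks of the unfoldings; Pan et al. [11] combined it with nuclear norms of the factors. Liu, Yu, Lu and Chen [9] penalized the $\ell_1$ norm of the core while optimizing the factors over Stiefel manifolds, with the aim of strengthening low-rankness. They proved that the accumulation points of their proximal block coordinate descent (P-BCD) algorithm are first-order stationary. However, their analysis does not address the rank of these points.

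Orthogonality is known to behave differently for tensors and matrices. Kolda [7] disproved an Eckart–Young theorem for orthogonal decompositions. Closest to our work, Zeng [16, Proposition 3.3] showed that a subtensor can have larger orthogonal rank than the whole tensor, by making the factors of one mode orthogonal in a larger space. Our examples also use the extra room in a larger space. These earlier results are qualitative and concern the number of rank-one terms. We know of no earlier bound on how much a sparse core penalty can raise the multilinear rank.

We study the problem that the model of [9] poses for each extracted block:
$$
\begin{aligned}
\min_{\mathcal G,X_1,X_2,X_3}\quad&\Phi:=\tfrac12\|\mathcal Y-\mathcal G\times_1X_1\times_2X_2\times_3X_3\|_F^2+\lambda\|\mathcal G\|_1\\
\text{s.t.}\quad&X_i^\top X_i=I_{n_i},\quad i=1,2,3,
\end{aligned}\tag{1.1}
$$
where

- $\mathcal Y\in\mathbb R^{m_1\times m_2\times m_3}$ is the *input* and $\lambda>0$;
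- $\mathcal G\in\mathbb R^{n_1\times n_2\times n_3}$ and $X_i\in\mathbb R^{m_i\times n_i}$ with $n_i\le m_i$, and the core is called *full* if $n_i=m_i$ for all $i$;
- $\widehat{\mathcal Y}:=\mathcal G\times_1X_1\times_2X_2\times_3X_3$ is the *output*.

Let $\operatorname{rank}_i$ denote the rank of the mode-$i$ unfolding and $\|\cdot\|_\sigma$ the tensor spectral norm. Fix $\kappa>1$. The *inflation factor* of a class of solutions is the supremum of $\operatorname{rank}_i(\widehat{\mathcal Y})/\operatorname{rank}_i(\mathcal Y)$ over all sizes, all modes, all nonzero inputs with $\|\mathcal Y\|_\sigma\le\kappa\lambda$, and all solutions in the class. (If $\|\mathcal Y\|_\sigma\le\lambda$, the output is zero.) Define $\rho(\kappa)>1$ by
$$
\sqrt{\rho}\,\big(\sqrt\rho+\sqrt{\rho-1}\big)^2=\kappa .\tag{1.2}
$$

The paper makes three contributions.

- We prove that the inflation factors of stationary points, local minimizers and global minimizers are exactly
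$$\kappa^2,\qquad \kappa^{2/3},\qquad \rho(\kappa),$$
respectively, for every $\kappa>1$ (Theorems 3.2, 4.2 and 5.5). The last factor can be approached by every global minimizer in all three modes simultaneously. For example, a global minimizer can more than double the rank if and only if $\kappa>4+3\sqrt2$.

- We give bounds that depend only on $r=\operatorname{rank}_i(\mathcal Y)$. Local minimizers have output rank at most $r(r+1)/2$, and this is attained for every $r\ge2$ (Theorems 3.2 and 4.3). Global minimizers can be forced to have rank of order $r^{4/3}/(\log r)^{1/3}$ (Theorem 5.6).

- We show that the same inflation occurs in the denoising and destriping model of [9] (Corollary 6.1).

Section 2 fixes notation and collects tools. Section 3 proves the upper bounds, and sections 4 and 5 prove their sharpness. Section 6 treats the HSI model, and section 7 concludes.

## 2. Notations and Preliminaries

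### 2.1. Notations

We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $\|\cdot\|_*$ for the matrix nuclear norm, and $\|\cdot\|_2$ for the Euclidean or operator norm. Every matrix satisfies $\|B\|_*\le\|B\|_1$. The outer product is $\circ$ and the entrywise product is $\odot$. The norm $\|\mathcal Y\|_\sigma$ is the maximum of $\langle\mathcal Y,x\circ y\circ w\rangle$ over unit vectors.

Let $\operatorname{soft}(z)=\operatorname{sign}(z)(|z|-\lambda)_+$, applied entrywise, and let
$$\phi(z)=(|z|-\lambda)_+^2=\max_b\,(2zb-b^2-2\lambda|b|).$$
The function $\phi$ is convex and $\phi'=2\operatorname{soft}$.

For $\ell\in(0,1]$ we set
$$
c=\sqrt{1-\ell},\qquad \tau=\frac{1-c}{1+c}=\frac{\ell}{(1+c)^2},\qquad t=t(\ell)=\sqrt\ell\,\tau .\tag{2.1}
$$
Then $\ell\le4\tau$ and $t\le\tau\le1$, and $t(\ell)$ increases from $0$ to $1$. Equation (1.2) says that $t(1/\rho)=1/\kappa$. Equivalently, $\kappa=\rho^{3/2}(1+\sqrt{1-1/\rho})^2$. Hence $\rho(\kappa)/\kappa^{2/3}$ decreases from $1$ to $4^{-2/3}$.

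### 2.2. Elimination of the core

As in [9], a feasible point is *first-order stationary* if $0\in\partial_{\mathcal G}\Phi$ and the Riemannian gradient of $\Phi$ in each $X_i$ vanishes. For $X=(X_1,X_2,X_3)$, put
$$\mathcal O=\mathcal Y\times_1X_1^\top\times_2X_2^\top\times_3X_3^\top,\qquad F(X)=\|\operatorname{soft}(\mathcal O)\|_F^2 .$$

**Lemma 2.1.** *A feasible point of (1.1) is stationary, a local minimizer or a global minimizer if and only if $\mathcal G=\operatorname{soft}(\mathcal O)$ and $X$ is, respectively, a critical point, a local maximizer or a global maximizer of $F$ on the product of Stiefel manifolds.*

*Proof.* On the feasible set,
$$2\Phi=\|\mathcal Y\|_F^2-2\langle\mathcal O,\mathcal G\rangle+\|\mathcal G\|_F^2+2\lambda\|\mathcal G\|_1.$$
The unique minimizing core is $\operatorname{soft}(\mathcal O)$. It is continuous in $X$ and gives the value $\|\mathcal Y\|_F^2-F(X)$. Finally, $dF=2\langle\operatorname{soft}(\mathcal O),d\mathcal O\rangle$. ∎

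### 2.3. Probabilistic tools

Let $r<N$ with $N\ge3$, and let $\Gamma=[\gamma_1,\dots,\gamma_N]$ be an $r\times N$ standard Gaussian matrix. Put $V=(\Gamma\Gamma^\top)^{-1/2}\Gamma$. Then $V$ is independent of $\Gamma\Gamma^\top$ and is distributed as the first $r$ rows of a Haar matrix in $SO(N)$.

**Lemma 2.2** ([8, Lemma 1], [3, Theorem II.13], [10, Theorem 5.17]). *Let $x>0$.*

(i) *Let $\Xi=\sum_ja_j(\xi_j^2-1)$, with $a_j\ge0$ and independent standard normal $\xi_j$. Each of the events*
$$\Xi>2\|a\|_2\sqrt x+2\|a\|_\infty x,\qquad \Xi<-2\|a\|_2\sqrt x$$
*has probability at most $e^{-x}$.*

(ii) *The least singular value of an $r\times n$ standard Gaussian matrix, $n\ge r$, is less than $\sqrt n-\sqrt r-x$ with probability at most $e^{-x^2/2}$.*

(iii) *Let $g(V)$ be $L$-Lipschitz in the Frobenius norm. Each of the events $\pm(g-\mathbb Eg)>CL\sqrt{x/N}$ has probability at most $e^{-x}$, and $\operatorname{Var}g\le CL^2/N$. Here $C$ is an absolute constant.*

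The upper tail in (i) is a Chernoff bound. By Jensen's inequality, it therefore also holds for every conditional expectation of $\Xi$.

## 3. Upper Bounds on the Output Rank

Fix a stationary point and a mode $i$. Let $Z=(z_{jk})$ be the mode-$i$ unfolding of $\mathcal O$, and let $P$ be the orthogonal projector onto its column space. Put
$$\Lambda=\operatorname{soft}(Z)Z^\top,\qquad A_j=\{k:|z_{jk}|>\lambda\}.$$
Replacing $X_i$ by $X_iQ^\top$, with $Q$ orthogonal, changes $F$ to $f(Q):=\sum_{j,k}\phi((QZ)_{jk})$.

First, we expand $f$. Let $\beta(x,z)=\phi(x)-\phi(z)-\phi'(z)(x-z)$, which is nonnegative by convexity.

**Lemma 3.1.** *The matrix $\Lambda$ is symmetric, $\Lambda=P\Lambda P$, and $\Lambda_{jj}=\sum_{k\in A_j}|z_{jk}|(|z_{jk}|-\lambda)$. For orthogonal $Q$,*
$$f(Q)-f(I)=2\langle\Lambda,Q-I\rangle+\sum_{j,k}\beta\big((QZ)_{jk},z_{jk}\big).\tag{3.1}$$
*For skew-symmetric $\Omega$,*
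$$f(e^{\theta\Omega})-f(I)\ge\theta^2q(\Omega)+O(\theta^3),\qquad q(\Omega):=\sum_j\sum_{k\in A_j}(\Omega Z)_{jk}^2-\operatorname{tr}(\Omega\Lambda\Omega^\top),\tag{3.2}$$
*with equality if no $|z_{jk}|$ equals $\lambda$.*

*Proof.* Identity (3.1) and the formula for $\Lambda_{jj}$ follow from the definitions. Stationarity gives $\langle\Lambda,\Omega\rangle=0$ for all skew-symmetric $\Omega$, so $\Lambda$ is symmetric. Since $\Lambda P=\Lambda$, we get $\Lambda=P\Lambda P$. For $x$ near $z$, the value $\beta(x,z)$ is $(x-z)^2$ if $|z|>\lambda$ and $0$ if $|z|<\lambda$. Substituting $Q=e^{\theta\Omega}$ in (3.1) gives (3.2). ∎

Next, we show that each nonzero slice of the core uses a definite share of $\operatorname{tr}P$.

**Theorem 3.2.** *Let $r=\operatorname{rank}_i(\mathcal Y)$ and $\|\mathcal Y\|_\sigma\le\kappa\lambda$ with $\kappa>1$. Let $M$ be the number of nonzero mode-$i$ slices of $\mathcal G$, so that $\operatorname{rank}_i(\widehat{\mathcal Y})\le M$. Then*

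(i) *$M\le\kappa^2r$ at every stationary point;*

(ii) *$M\le\kappa^{2/3}r$ at every local minimizer;*

(iii) *$M\le\rho(\kappa)\,r$ at every global minimizer;*

(iv) *$M\le r(r+1)/2$ at every local minimizer.*

*Proof.* The nonzero slices correspond to the rows $j$ with $A_j\ne\emptyset$. Since $\operatorname{tr}P\le r$, assertions (i)–(iii) follow from lower bounds on $\ell:=P_{jj}$ for such a row. We may assume $\ell<1$. Each column of $Z$ has length at most $\|\mathcal Y\|_\sigma$ and lies in the range of $P$, so
$$|z_{jk}|\le\sqrt\ell\,\kappa\lambda.\tag{3.3}$$

(i) Some $|z_{jk}|$ exceeds $\lambda$, so $\ell>\kappa^{-2}$.

For the next two parts, let $u=Pe_j/\sqrt\ell$ and $w=(I-P)e_j/c$. These vectors are orthonormal. Let $Q_\theta$ be the rotation of their plane that sends $u$ to $u\cos\theta+w\sin\theta$. Since $w^\top Z=0$ and $u^\top Z=e_j^\top Z/\sqrt\ell$, this rotation multiplies row $j$ of $Z$ by
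$$a(\theta)=\cos\theta+(c/\sqrt\ell)\sin\theta.$$
Also $\langle\Lambda,Q_\theta-I\rangle=-(1-\cos\theta)\Lambda_{jj}/\ell$. Dropping the other nonnegative terms in (3.1) gives
$$f(Q_\theta)-f(I)\ge\sum_{k\in A_j}\Big[\beta\big(a(\theta)z_{jk},z_{jk}\big)-\frac{2(1-\cos\theta)}{\ell}|z_{jk}|(|z_{jk}|-\lambda)\Big].\tag{3.4}$$

(ii) As $\theta\to0$, the right side of (3.4) equals
$$\frac{\theta^2}{\ell}\sum_{k\in A_j}|z_{jk}|\big(\lambda-\ell|z_{jk}|\big)+O(\theta^3).$$
At a local minimizer, some $k$ must therefore satisfy $\lambda\le\ell|z_{jk}|$. By (3.3), $\ell\ge\kappa^{-2/3}$.

(iii) Take $\cos\theta=c$ and $\sin\theta=-\sqrt\ell$. Then $a(\theta)=0$, so the rotation erases row $j$. We have $\beta(0,z)=z^2-\lambda^2$ for $|z|>\lambda$, and $2(1-c)/\ell=1+\tau$. The right side of (3.4) becomes
$$\sum_{k\in A_j}(|z_{jk}|-\lambda)\big(\lambda-\tau|z_{jk}|\big).$$
At a global minimizer, some $k$ must satisfy $\lambda\le\tau|z_{jk}|$. By (3.3), $t(\ell)\ge1/\kappa$, that is, $\ell\ge1/\rho(\kappa)$.

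(iv) We use a dimension count of the kind Davies [4] used for quantum measurements. If $M>r(r+1)/2$, the matrices $Pe_je_j^\top P$ with $A_j\neq\emptyset$ are linearly dependent. So there is a nonzero diagonal $E$, supported on these rows, with $PEP=0$. The skew-symmetric matrix $\Omega=EP-PE$ satisfies $\Omega P=EP$. Hence
$$q(\Omega)=\sum_jE_{jj}^2\Big(\sum_{k\in A_j}z_{jk}^2-\Lambda_{jj}\Big)=\lambda\sum_jE_{jj}^2\sum_{k\in A_j}|z_{jk}|>0.$$
By (3.2), this contradicts local optimality. ∎

## 4. Sharpness for Stationary Points and Local Minimizers

For $Z=[z_1,\dots,z_K]\in\mathbb R^{N\times K}$, let $\mathcal Y_Z=\sum_kz_k\circ e_k\circ e_k$. Then
$$\operatorname{rank}_1(\mathcal Y_Z)=\operatorname{rank}Z,\qquad \|\mathcal Y_Z\|_\sigma=\max_k\|z_k\|_2.$$
For these inputs, (1.1) reduces to learning a single orthogonal transform, an $\ell_1$ analogue of the problem in [2].

**Lemma 4.1.** *Consider (1.1) with input $\mathcal Y_Z$ and a full core. If $\Lambda=\operatorname{soft}(Z)Z^\top$ is symmetric, then the point $X=(I,I,I)$, $\mathcal G=\mathcal Y_{\operatorname{soft}(Z)}$ is stationary. It is a local minimizer if, in addition, no $|z_{jk}|$ equals $\lambda$ and $q(\Omega)<0$ for every skew-symmetric $\Omega$ with $\Omega Z\ne0$.*

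*Proof.* Let $H$ be a matrix with singular values $s_j$. The variational formula for $\phi$ and von Neumann's trace inequality give
$$\sum_{a,b}\phi(H_{ab})\le\max_B\big(2\langle H,B\rangle-\|B\|_F^2-2\lambda\|B\|_*\big)=\sum_j\phi(s_j),$$
with equality for diagonal $H$. The mode-1 slices of $\mathcal Y_Z\times_1X_1^\top$ are diagonal. Hence
$$F(X_1,X_2,X_3)\le F(X_1,I,I)=f(X_1^\top).$$
It is therefore enough to check that $I$ is a critical point, or a local maximizer, of $f$. The first property is the symmetry of $\Lambda$.

For the second, regard $f$ as a function on the compact manifold $\{QZ:Q^\top Q=I\}$. Its tangent vectors at $Z$ are the matrices $\Omega Z$. The function is smooth near $Z$, and (3.2) shows that its Hessian there is negative definite. ∎

**Theorem 4.2.** *For every $\kappa>1$, the inflation factor of stationary points is $\kappa^2$, and that of local minimizers is $\kappa^{2/3}$.*

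*Proof.* Theorem 3.2 gives the upper bounds. For the lower bounds, let $N=2^n$ and $\ell_*\in(0,1)$. Put each element of $\mathbb F_2^n$ in a set $S$ independently with probability $\ell_*$. The matrix
$$P_{jk}=\frac1N\sum_{s\in S}(-1)^{s\cdot(j+k)},\qquad j,k\in\mathbb F_2^n,$$
is an orthogonal projector of rank $|S|$ with constant diagonal $\ell=|S|/N$.

The eigenvalues of $P\odot P$ are $|S\cap(S+\xi)|/N$ for $\xi\in\mathbb F_2^n$. For $\xi\ne0$, the numerator is twice a sum of $N/2$ independent Bernoulli variables of mean $\ell_*^2$. By Hoeffding's inequality and a union bound, we can choose the sets $S$ so that, as $n\to\infty$,
$$\ell\to\ell_*,\qquad\max_{j\ne k}|P_{jk}|\to0,\qquad\mu:=\lambda_{\min}(P\odot P)\to\ell_*^2 .$$

Take $Z=P/\sqrt\ell$ and $\lambda=1/\kappa$, so that $\|\mathcal Y_Z\|_\sigma=\kappa\lambda$. If $\ell_*>\kappa^{-2}$, then $\operatorname{soft}(Z)=(\sqrt\ell-\lambda)I$ for large $n$. Lemma 4.1 gives a stationary point whose rank ratio is $1/\ell$. Letting $n\to\infty$ and then $\ell_*\downarrow\kappa^{-2}$ proves the first claim.

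For diagonal $E$ and skew-symmetric $\Omega$, we have $\langle E,\Omega P\rangle=\langle(I-P)EP,\Omega P\rangle$ and
$$\|(I-P)EP\|_F^2=\ell\|E\|_F^2-\|PEP\|_F^2\le(\ell-\mu)\|E\|_F^2.$$
Thus $\sum_j(\Omega P)_{jj}^2\le(\ell-\mu)\|\Omega P\|_F^2$, and
$$q(\Omega)=\frac1\ell\sum_j(\Omega P)_{jj}^2-\Big(1-\frac\lambda{\sqrt\ell}\Big)\|\Omega P\|_F^2\le\Big(\frac{\lambda}{\sqrt\ell}-\frac\mu\ell\Big)\|\Omega P\|_F^2 .$$
If $\ell_*>\kappa^{-2/3}$, the last coefficient is negative for large $n$, so the point is a local minimizer. Letting $\ell_*\downarrow\kappa^{-2/3}$ proves the second claim. ∎

**Theorem 4.3.** *For every $r\ge2$ there is an integer tensor $\mathcal Y$ with $\operatorname{rank}_1(\mathcal Y)=r$ such that, for all small $\lambda>0$, problem (1.1) with a full core has a local minimizer with $\operatorname{rank}_1(\widehat{\mathcal Y})=r(r+1)/2$.*

*Proof.* Let $N=r(r+1)/2$, and let $A\in\mathbb R^{(r+1)\times N}$ have columns $e_a-e_b$, $a<b$. The matrix $Z=A^\top[A,\ I]$ has rank $r$. Its entries lie in $\{0,\pm1\}$, apart from the diagonal entries of $A^\top A$, which equal $2$. For $\lambda<1$,
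$$\operatorname{soft}(Z)=(1-\lambda)Z+\lambda[I_N,\ 0],\qquad\Lambda=(1-\lambda)ZZ^\top+\lambda A^\top A .$$
The first matrix has rank $N$ because its leading block is positive definite. The second is symmetric, and
$$q(\Omega)\le\lambda\|\Omega Z\|_F^2-\sum_{z_{jk}=0}(\Omega Z)_{jk}^2 .$$
By Lemma 4.1, it suffices to show that the last sum, which does not depend on $\lambda$, vanishes only if $\Omega Z=0$.

Suppose it vanishes. The row of $\Omega A^\top$ indexed by $(a,b)$ is then supported on $\{a,b\}$, and its entries sum to zero. So $\Omega A^\top=EA^\top$ for some diagonal $E$. The matrix $AEA^\top=A\Omega A^\top$ is both symmetric and skew-symmetric, hence zero. Its off-diagonal entries are the numbers $-E_{jj}$. Thus $E=0$ and $\Omega Z=0$. ∎

## 5. Sharpness for Global Minimizers

We now have to compare a planted solution with all feasible points. The mode-1 fibers of the input will be the columns of the random tight frame
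$$U=V/\sqrt\ell=[u_1,\dots,u_N],\qquad \ell=r/N,$$
where $V$ is as in section 2.3. The numbers $c,\tau,t$ are given by (2.1). Note that $\|U\|_F^2=N$ and $\mathbb E\|Uz\|_2^2=\|z\|_2^2$.

### 5.1. A nuclear norm inequality

Fix $\ell_0\in(0,1)$ and $\eta\in(0,1/6]$. Throughout this subsection we assume
$$\ell\le\ell_0,\qquad rt^2\ge C_0\log N,\tag{5.1}$$
where $C_0=C_0(\ell_0,\eta)$ is sufficiently large. The letter $C$ denotes constants that depend only on $\ell_0$.

First, we bound an expectation, using the leave-one-out method of random matrix theory (see [14]).

**Lemma 5.1.** *Let $a\in\mathbb R_+^N$ with $\|a\|_2^2\le r$, and put $y_j=(a_j^2+c^2)^{1/2}$. Then*
$$\mathbb E\|U\operatorname{Diag}(a)\|_*\le\sum_j(y_j-c^2)+C\sqrt{r\log N}.$$

*Proof.* Since $\sum_jy_j^2\le N$, we have $\nu:=N^{-1}\sum_j1/y_j\ge1$. Put $\omega=c^2/\nu$, $h_j=y_j-\omega$ and $H=\operatorname{Diag}(h)$. Then
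$$h_j\ge c-c^2\ge c\ell/2,\qquad\sum_j\frac{h_j}{h_j+\omega}=N-Nc^2=r.\tag{5.2}$$
Let $W=\Gamma H\Gamma^\top$, $W_j=W-h_j\gamma_j\gamma_j^\top$ and $q_j=\gamma_j^\top W_j^{-1}\gamma_j$. By the Sherman–Morrison formula,
$$u_j^\top(UHU^\top)^{-1}u_j=\gamma_j^\top W^{-1}\gamma_j=\frac{q_j}{1+h_jq_j}.$$
Every positive definite $R$ satisfies $2\|B\|_*\le\operatorname{tr}R+\operatorname{tr}(B^\top R^{-1}B)$. Taking $R=UHU^\top$ gives
$$2\|U\operatorname{Diag}(a)\|_*\le\operatorname{tr}(UHU^\top)+\sum_j\frac{a_j^2q_j}{1+h_jq_j}.\tag{5.3}$$

By (5.2) and Lemma 2.2(ii), $\|W_j^{-1}\|_2\le C/r$ except with probability $e^{-N/C}$. The matrix $W_j^{-1}-W^{-1}$ has rank at most one and lies between $0$ and $W_j^{-1}$, so its trace is at most $\|W_j^{-1}\|_2$. Apply Lemma 2.2(i) to $q_j-\operatorname{tr}W_j^{-1}$, conditionally on $W_j$, with $x=3\log N$. Outside an event of probability $1/N$, we obtain
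$$|q_j-\operatorname{tr}W^{-1}|\le\delta_0:=C\sqrt{(\log N)/r}\qquad\text{for all }j.$$

Now $\sum_jh_jq_j/(1+h_jq_j)=\operatorname{tr}(W^{-1}W)=r$. Comparison with (5.2) shows that $\min_jq_j\le1/\omega$. Since $\omega\le1$, it follows that $q_j\le(1+2\delta_0)/\omega$ for all $j$, and so
$$\frac{q_j}{1+h_jq_j}\le\frac{1+2\delta_0}{y_j}.$$
On the exceptional event we use $\|U\operatorname{Diag}(a)\|_*\le\|U\|_F\|a\|_2\le N$. Since $\sum_ja_j^2/y_j\le r/c$, taking expectations in (5.3) yields
$$
\begin{aligned}
2\,\mathbb E\|U\operatorname{Diag}(a)\|_*&\le\sum_jh_j+\sum_j\frac{a_j^2}{y_j}+C\sqrt{r\log N}\\
&=2\sum_jy_j-Nc^2\Big(\nu+\frac1\nu\Big)+C\sqrt{r\log N}.
\end{aligned}
$$
The claim follows from $\nu+1/\nu\ge2$. ∎

Second, we prove a tail bound. To get small enough fluctuations, we apply concentration to a distance function rather than directly to the nuclear norm.

**Lemma 5.2.** *Fix $B\in\mathbb R^{N\times3N}$ with $\|B\|_F^2=r$, and let $x\ge1$. With probability at least $1-3e^{-x}$,*
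$$\|UB\|_*\le(1-\tau+4\eta\tau)\,r+t\|B\|_*+\frac{Cx}{\eta r}.$$

*Proof.* By orthogonal invariance, we may replace $B$ by $\operatorname{Diag}(s)$, where $s\in\mathbb R_+^N$ lists its singular values. Put $L=4/(1-\tau)\le C$. Write $s=a+b$, where $a$ keeps the entries at most $L$ and $b$ keeps the others. Define $y_j$ from $a$ as in Lemma 5.1, and put
$$T=\sum_j(y_j-1)^2,\qquad e=\frac{x}{\eta r}+\sqrt{r\log N}.$$
We prove three estimates, each of which fails with probability at most $e^{-x}$.

Let $D$ be the Frobenius distance from $U\operatorname{Diag}(a)$ to the set of $r\times N$ matrices with orthonormal rows. Then
$$D^2=\|U\operatorname{Diag}(a)\|_F^2+r-2\|U\operatorname{Diag}(a)\|_*.\tag{5.4}$$
Since $a_j^2+\ell-2(y_j-c^2)=(y_j-1)^2$, Lemma 5.1 gives $\mathbb ED^2\ge T-C\sqrt{r\log N}$. The function $D$ is $L/\sqrt\ell$-Lipschitz in $V$. By Lemma 2.2(iii), $(\mathbb ED^2)^{1/2}\le D+C\sqrt{x/r}$, and hence
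$$D^2\ge(1-\eta)T-Ce.\tag{5.5}$$

Next, $\|U\operatorname{Diag}(a)\|_F^2$ is the conditional expectation of $r^{-1}\sum_ja_j^2\|\gamma_j\|_2^2$ given $V$. From $a_j^2=(y_j-1)(y_j+1)+\ell$ we get $\sum_ja_j^4\le C(T+\tau r)$. Lemma 2.2(i) therefore gives
$$
\begin{aligned}
\|U\operatorname{Diag}(a)\|_F^2&\le\|a\|_2^2+2\Big(\frac xr\sum_ja_j^4\Big)^{1/2}+\frac{2L^2x}r\\
&\le\|a\|_2^2+\eta(T+\tau r)+Ce.
\end{aligned}\tag{5.6}
$$

Finally, $\|U\operatorname{Diag}(b)\|_*$ has mean at most $\|b\|_1\le\|b\|_2^2/L$, and it is $\|b\|_2/\sqrt\ell$-Lipschitz in $V$. Thus
$$2\|U\operatorname{Diag}(b)\|_*\le\frac{1-\tau}2\|b\|_2^2+C\|b\|_2\sqrt{x/r}\le(1-\tau)\|b\|_2^2+Ce.\tag{5.7}$$

Combining (5.4)–(5.7), we obtain
$$2\|UB\|_*\le2r-(1-2\eta)\big(T+\tau\|b\|_2^2\big)+\eta\tau r+Ce.$$
The convex function $\alpha\mapsto(\alpha^2+c^2)^{1/2}$ equals $c$ at $0$ and $1$ at $\sqrt\ell$. On $[0,\infty)$, its difference quotients based at $\sqrt\ell$ are therefore at least $(1-c)/\sqrt\ell=\sqrt\tau$. Hence
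$$
\begin{aligned}
T+\tau\|b\|_2^2&\ge\tau\sum_j(a_j-\sqrt\ell)^2+\tau\|b\|_2^2\\
&\ge\tau\sum_j(s_j-\sqrt\ell)^2=2\tau r-2t\|B\|_*.
\end{aligned}
$$
It follows that $\|UB\|_*\le(1-\tau+3\eta\tau)r+t\|B\|_*+Ce$. By (5.1), $C\sqrt{r\log N}\le\eta\tau r$, which completes the proof. ∎

Third, we make the bound uniform by random rounding, a form of Maurey's empirical method [12].

**Proposition 5.3.** *Under (5.1), with probability at least $1/2$, every $B\in\mathbb R^{N\times3N}$ satisfies*
$$\|UB\|_*\le(1-\tau+\eta\tau)\sqrt r\,\|B\|_F+t\|B\|_*+\eta t\|B\|_1,\tag{5.8}$$
*and moreover*
$$\max_{j,k}|(U^\top U-I)_{jk}|\le C\sqrt{(\log N)/r}.\tag{5.9}$$

Without the two terms containing $\eta$, inequality (5.8) is an equality for $B=[I_N,\ 0]$.

*Proof.* Let $h=\eta^2t$. At most $(6N^2)^m$ matrices with entries in $h\mathbb Z$ satisfy $\|B\|_1=mh$. For each integer $m\ge1$, apply Lemma 5.2 to all of them, after rescaling, with $x=6m\log N$. The total failure probability is at most $3\sum_{m\ge1}(6/N^4)^m\le1/4$. By (5.1), $6C\log N/(\eta r)\le\eta^3t^2$. So, outside this event, every such matrix satisfies
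$$\|UB\|_*\le(1-\tau+4\eta\tau)\sqrt r\,\|B\|_F+t\|B\|_*+\eta^3t^2\,\frac{\|B\|_F}{\sqrt r}\,\frac{\|B\|_1}{h}.\tag{5.10}$$

Fix such a $U$, and let $B\ne0$ be arbitrary. Since (5.8) is homogeneous, we may scale $B$ so that $\|B\|_F^2+h\|B\|_1=r$. Round its entries independently and without bias to neighbouring multiples of $h$, and call the result $B'$. With expectations taken over the rounding,
$$\mathbb E\|B'-B\|_F^2\le h\|B\|_1,\qquad\mathbb E\|B'\|_F^2\le r,\qquad(\mathbb E\|B'\|_1^2)^{1/2}\le\|B\|_1+h.$$
Since $Nt^2=\tau^2r$, we also have
$$t\,\mathbb E\|B'-B\|_*\le t\sqrt{Nh\|B\|_1}\le\eta t\|B\|_1+\eta\tau r.$$
By the Cauchy–Schwarz inequality, the last term of (5.10) for $B'$ has mean at most $\eta t\|B\|_1+\eta^3t^2$. By convexity,
$$\|UB\|_*\le\mathbb E\|UB'\|_*\le(1-\tau+6\eta\tau)\,r+t\|B\|_*+2\eta t\|B\|_1 .$$
Our scaling gives $r\le\sqrt r\|B\|_F+\eta^2t\|B\|_1$, and $1-\tau+6\eta\tau\le1$. This proves (5.8) with $6\eta$ in place of $\eta$. Running the argument with $\eta/6$ gives (5.8).

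For (5.9), apply Lemma 2.2(iii) to $\|Uz\|_2$ for the unit vectors $z=e_j$ and $z=(e_j\pm e_k)/\sqrt2$. A union bound and polarization give (5.9) with probability at least $3/4$. ∎

### 5.2. Tensors whose global minimizers all have large rank

Let $\Delta$ be a positive integer such that $\Delta^2$ divides $N$. A block diagonal matrix of order $N/\Delta$ with $\Delta\times\Delta$ blocks has $N$ positions inside its blocks. List them as $(p_k,q_k)$, $k=1,\dots,N$. Pad each $u_k$ with zeros to length $N$, and define
$$\mathcal T=\sum_{k=1}^Nu_k\circ e_{p_k}\circ e_{q_k}\in\mathbb R^{N\times(N/\Delta)\times(N/\Delta)}.$$
Let $\mathcal T^{\oplus}$ be the direct sum of the three cyclic shifts of $\mathcal T$. Its three mode ranks are equal and at most $r+2N/\Delta$.

For vectors $y,w$, let $z(y,w)\in\mathbb R^N$ have entries $y_{p_k}w_{q_k}$. The Cauchy–Schwarz inequality, applied within and then across the blocks, gives
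$$\|z(y,w)\|_2\le\|y\|_2\|w\|_2,\qquad\|z(y,w)\|_1\le\Delta\|y\|_2\|w\|_2.\tag{5.11}$$
Hence (5.9) implies
$$\|\mathcal T^\oplus\|_\sigma^2=\|\mathcal T\|_\sigma^2=\max_{\|y\|_2=\|w\|_2=1}\|Uz(y,w)\|_2^2\le1+C\Delta^2\sqrt{(\log N)/r}.\tag{5.12}$$

**Lemma 5.4.** *Let $0<\varepsilon\le1/2$, $\zeta=\varepsilon^2/70$ and $\lambda=(1-\varepsilon)t$. Suppose that (5.8) holds with $\eta=\zeta/\Delta$, and that either*

(a) *$\mathcal Y=\mathcal T$, $\Delta=1$ and $d=1$; or*

(b) *$\mathcal Y=\mathcal T^\oplus$, $\Delta\ge2/\zeta^2$ and $d=3$.*

*Then every global minimizer of (1.1) with a full core satisfies $\operatorname{rank}_i(\widehat{\mathcal Y})\ge(1-\varepsilon)N$ for $i=1,\dots,d$.*

*Proof.* Minimizing $\Phi$ is the same as maximizing
$$J=2\langle\mathcal Y,\widehat{\mathcal Y}\rangle-2\lambda\|\mathcal G\|_1-\|\widehat{\mathcal Y}\|_F^2.$$

We begin with a planted point. For $\mathcal T$, take an orthogonal $X_1$ whose first $r$ rows are $V$, and take $X_2=X_3=I$. Let the core equal $\sqrt\ell-\lambda$ at the positions $(k,p_k,q_k)$ and zero elsewhere. Since $\operatorname{tr}(V^\top U)=N\sqrt\ell$, this gives $J=N(\sqrt\ell-\lambda)^2$. Using direct sums in case (b), we get
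$$\max J\ge d\,r\alpha^2,\qquad\alpha:=1-\tau+\varepsilon\tau.\tag{5.13}$$

Now take any feasible point. Let the first copy of $\mathcal T$ occupy the index set $I_1\times I_2\times I_3$. Let $B_1\in\mathbb R^{N\times m_1}$ have as its rows the whole mode-1 fibers of $\widehat{\mathcal Y}$ at the positions $(p_k,q_k)\in I_2\times I_3$. In case (b), define $B_2$ and $B_3$ cyclically from the other two copies. Then
$$\operatorname{rank}B_i\le\min\{N,\operatorname{rank}_i(\widehat{\mathcal Y})\}.$$
The matrices $B_i$ use disjoint sets of entries of $\widehat{\mathcal Y}$, so $\sum_i\|B_i\|_F^2\le\|\widehat{\mathcal Y}\|_F^2$.

Write $\widehat{\mathcal Y}=\sum g\,x\circ y\circ w$, where $g$ runs over the core entries and $x,y,w$ are the corresponding columns of the factors. Then $B_1=\sum g\,z(y_{I_2},w_{I_3})\,x^\top$. Each $x^\top X_1$ is a coordinate vector, so (5.11) gives $\|B_1X_1\|_1\le\Delta\|\mathcal G\|_1$.

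The inner product of $\widehat{\mathcal Y}$ with the first copy is a sum of $r$ entries of $UB_1$ in distinct rows and columns. It is therefore at most $\|UB_1\|_*=\|UB_1X_1\|_*$. Since $m_i\le3N$, we can apply (5.8) to each $B_iX_i$, padded with zero columns. This gives
$$\langle\mathcal Y,\widehat{\mathcal Y}\rangle\le\sum_i\Big[(1-\tau+\zeta\tau)\sqrt r\,\|B_i\|_F+t\|B_i\|_*\Big]+3\zeta t\|\mathcal G\|_1.\tag{5.14}$$

The columns of $B_1$ indexed by $I_1$ form a matrix of nuclear norm at most $\sum|g|\,\|x_{I_1}\|_2\|y_{I_2}\|_2\|w_{I_3}\|_2$. Summed over the $d$ copies, these bounds total at most $\|\mathcal G\|_1$, by the Cauchy–Schwarz inequality. The number of remaining columns is $0$ in case (a) and $2N/\Delta\le\zeta^2N$ in case (b). Therefore
$$\|\mathcal G\|_1\ge\sum_i\big(\|B_i\|_*-\zeta\sqrt N\,\|B_i\|_F\big).\tag{5.15}$$

Put $\theta_i=(\operatorname{rank}B_i/N)^{1/2}\le1$, so that $\|B_i\|_*\le\theta_i\sqrt N\|B_i\|_F$. Subtract $\lambda\|\mathcal G\|_1$ from (5.14). Then use (5.15) with the coefficient $\lambda-3\zeta t\in[0,t]$, together with $t\sqrt N=\tau\sqrt r$. The result is
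$$\langle\mathcal Y,\widehat{\mathcal Y}\rangle-\lambda\|\mathcal G\|_1\le\sqrt r\sum_i\alpha_i\|B_i\|_F,\qquad\alpha_i:=1-\tau+5\zeta\tau+\varepsilon\tau\theta_i.$$
Completing the square gives $J\le r\sum_i\alpha_i^2$.

At a global minimizer, (5.13) now yields $\sum_i\alpha_i^2\ge d\alpha^2$. Each $\alpha_i$ is at most $\alpha+5\zeta\tau$, and $5\zeta\tau\le\varepsilon\le\alpha$. Since $d\le3$, every $i$ satisfies $\alpha_i^2\ge\alpha^2-30\zeta\tau\alpha$, and hence $\alpha_i\ge\alpha-30\zeta\tau$. This means that $\theta_i\ge1-35\zeta/\varepsilon=1-\varepsilon/2$. Thus $\operatorname{rank}B_i\ge(1-\varepsilon)N$. ∎

Lastly, we choose the parameters.

**Theorem 5.5.** *For every $\kappa>1$, the inflation factor of global minimizers is $\rho(\kappa)$. More precisely, for every $\rho'\in(1,\rho(\kappa))$ there are $\lambda>0$ and a nonzero tensor $\mathcal Y$, of multilinear rank $(R,R,R)$ and with $\|\mathcal Y\|_\sigma\le\kappa\lambda$, such that every global minimizer of (1.1) with a full core satisfies*
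$$\operatorname{rank}_i(\widehat{\mathcal Y})\ge\rho'R,\qquad i=1,2,3.$$

*Proof.* The upper bound is Theorem 3.2(iii). Choose a rational $\ell$ with $1/\rho(\kappa)<\ell<1/\rho'$, so that $\kappa t>1$. Next choose $\varepsilon$ small and $\Delta\ge2/\zeta^2$ large, so that
$$(1-\varepsilon)\kappa t>1,\qquad1-\varepsilon\ge\rho'(\ell+2/\Delta).$$
Let $N\to\infty$ through multiples of $\Delta^2$ for which $r=\ell N$ is an integer. Then (5.1) eventually holds with $\eta=\zeta/\Delta$. Take $U$ from Proposition 5.3, and set $\mathcal Y=\mathcal T^\oplus$ and $\lambda=(1-\varepsilon)t$. By (5.12), $\|\mathcal Y\|_\sigma\le\kappa\lambda$ for large $N$. Since $R\le(\ell+2/\Delta)N$, Lemma 5.4(b) gives the claim. ∎

In a single mode, $\kappa$ may grow with the rank.

**Theorem 5.6.** *For every $\varepsilon\in(0,1/10]$ there is $C_\varepsilon$ with the following property. If $\kappa\ge2$ and $r\ge C_\varepsilon\kappa^2\log\kappa$, then there are $\lambda>0$ and $\mathcal Y$, with $\operatorname{rank}_1(\mathcal Y)=r$ and $\|\mathcal Y\|_\sigma\le\kappa\lambda$, such that every global minimizer of (1.1) with a full core satisfies*
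$$\operatorname{rank}_1(\widehat{\mathcal Y})\ge(1-4\varepsilon)\rho(\kappa)\,r.$$
*In particular, for all large $r$, some input of mode-1 rank $r$ forces output rank at least $c_1r^{4/3}/(\log r)^{1/3}$, where $c_1>0$ is an absolute constant.*

*Proof.* Put $\kappa'=(1-\varepsilon)^2\kappa\ge1.6$ and $N=\lfloor r\rho(\kappa')\rfloor$. Then $t\ge1/\kappa'$. If $C_\varepsilon$ is large, then $\ell\le\ell_0:=2/(1+\rho(1.6))<1$ and $N\le r^2$, and (5.1) holds with $\eta=\zeta$.

Take $U$ from Proposition 5.3, and set $\Delta=1$, $\mathcal Y=\mathcal T$ and $\lambda=(1-\varepsilon)t$. By (5.12), $\|\mathcal Y\|_\sigma\le1/(1-\varepsilon)\le\kappa\lambda$. Since $\rho(\kappa)/\kappa^{2/3}$ decreases, $\rho(\kappa')\ge(1-\varepsilon)^2\rho(\kappa)$. Lemma 5.4(a) gives output rank at least $(1-\varepsilon)N\ge(1-4\varepsilon)\rho(\kappa)r$.

For the last statement, fix $\varepsilon=1/10$, let $\kappa$ be a small constant multiple of $\sqrt{r/\log r}$, and use $\rho(\kappa)\ge(\kappa/4)^{2/3}$. ∎

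## 6. Application to HSI Denoising and Destriping

With the global extraction operator, the model of [9] for an observed image $\mathcal D$ is
$$\min\ \tfrac12\|\mathcal L+\mathcal S-\mathcal D\|_F^2+\gamma\|\mathcal S\|_{2,p}^p+w\|\mathcal G\|_1+\tfrac\delta2\|\mathcal L-\widehat{\mathcal Y}\|_F^2\quad\text{s.t. }X_i^\top X_i=I_{n_i}.\tag{6.1}$$
Here $\mathcal L$ is the restored image, $\mathcal S$ is the stripe component, $\gamma,w,\delta>0$ and $0<p<1$. The quantity $\|\mathcal S\|_{2,p}^p$ is the sum of the $p$-th powers of the lengths of the mode-1 fibers.

**Corollary 6.1.** *Let $\lambda=w(1+\delta)/\delta$. At every global minimizer of (6.1), the pair $(\mathcal G,X)$ is a global minimizer of (1.1) with input $\mathcal D-\mathcal S$. If $\gamma\ge\|\mathcal D\|_F^{2-p}$, then $\mathcal S=0$ and*
$$\operatorname{rank}_i(\mathcal L)\ge\operatorname{rank}_i(\widehat{\mathcal Y})-\operatorname{rank}_i(\mathcal D).$$
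*Consequently, the bound in Theorem 3.2(iii) holds and is sharp for (6.1). Moreover, an image of rank $r$ in one mode can force every optimal $\mathcal L$ to have rank at least $c_1r^{4/3}/(\log r)^{1/3}-r$ in that mode.*

*Proof.* Minimizing over $\mathcal L$ gives $\mathcal L=(\mathcal D-\mathcal S+\delta\widehat{\mathcal Y})/(1+\delta)$. The remaining objective is $\frac{\delta}{1+\delta}\Phi+\gamma\|\mathcal S\|_{2,p}^p$, where $\Phi$ has input $\mathcal D-\mathcal S$. This proves the first claim.

Let $v(\mathcal Y)$ be the optimal value of (1.1). The function $\sqrt{2v}$ is an infimum of 1-Lipschitz functions, and $\sqrt{2v(\mathcal D)}\le\|\mathcal D\|_F$. Hence
$$v(\mathcal D)-v(\mathcal D-\mathcal S)\le\|\mathcal D\|_F\min\{\|\mathcal S\|_F,\|\mathcal D\|_F\}\le\|\mathcal D\|_F^{2-p}\|\mathcal S\|_{2,p}^p.$$
Since $\delta/(1+\delta)<1$, every $\mathcal S\ne0$ is strictly worse than $\mathcal S=0$ when $\gamma\ge\|\mathcal D\|_F^{2-p}$. The rank bound follows from the formula for $\mathcal L$. The last statements follow by taking $\mathcal D$ from Theorems 5.5 and 5.6. ∎

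The output always satisfies $\operatorname{rank}_i(\widehat{\mathcal Y})\le n_i$. The small spectral core sizes used in the experiments of [9] therefore provide a rank guarantee that the penalty alone does not. Our examples are worst cases, and we make no claim about how often inflation occurs on real images.

## 7. Conclusions

We determined how much an $\ell_1$ penalty on an orthogonal Tucker core can raise the multilinear rank. The exact factor is $\kappa^2$ for first-order stationary points, the type of solution guaranteed by the P-BCD analysis. It is $\kappa^{2/3}$ for local minimizers and $\rho(\kappa)\sim(\kappa/4)^{2/3}$ for global minimizers. Solving the problem to global optimality therefore reduces the worst-case inflation but does not remove it.

One question remains open. When $\kappa$ is unrestricted, the largest output rank is $r(r+1)/2$ for local minimizers. For global minimizers, we have shown only that it lies between $c_1r^{4/3}/(\log r)^{1/3}$ and $r(r+1)/2$.
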